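\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,latexsym,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\sloppy

\title{Lower Decoupling Bounds of Optimal Order\\ for Functions of Normal Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
Let $S$ be a sum of centered real functions of jointly normal standard vectors, $S'$ the same sum with independent terms, and $\lambda$ the smallest eigenvalue of the joint covariance matrix. We prove that
$\|S\|_p\ge c\big(\lambda+\sqrt{\lambda\log p/p}\big)\|S'\|_p$ for $p\ge2$.
As a function of $p$ and $\lambda$ this factor is optimal up to the absolute constant $c$. We also obtain lower bounds for $1\le p<2$ and for tail probabilities, which necessarily involve the largest eigenvalue as well.
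}
\end{abstract}

\section{Results}

Our starting point is a decoupling estimate of Grigoriev and Molchanov. Throughout, $\bar Y_\alpha\in\mathbb{R}^{d_\alpha}$, $\alpha=1,\dots,N$, are standard normal vectors whose joint distribution is normal, with covariance matrix $R=(R^{\alpha,\beta})$. The smallest and the largest eigenvalues of $R$ are $\lambda\le1$ and $\Lambda\ge1$. Let $\bar Y'_\alpha\in\mathbb{R}^{d_\alpha}$ be {\it independent} standard normal vectors. For measurable $\varphi_\alpha:\mathbb{R}^{d_\alpha}\to\mathbb{R}$ put
$$
S=\sum_{\alpha=1}^N\varphi_\alpha(\bar Y_\alpha),\qquad
S'=\sum_{\alpha=1}^N\varphi_\alpha(\bar Y'_\alpha).
$$
The letters $c$, $C$ denote positive absolute constants, which may change from line to line.

\begin{Theorem}[\cite{gm2}]\label{ThGM}
Let $\sigma_0$ be the largest eigenvalue of the $N\times N$ matrix having zeros on the diagonal and the operator norms $\|R^{\alpha,\beta}\|$ off it. For centered $\varphi_\alpha(\bar Y_\alpha)\in L_2$,
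$$
(1-\sigma_0)\|S'\|_2^2\le\|S\|_2^2\le(1+\sigma_0)\|S'\|_2^2 .
$$
\end{Theorem}

The weak side of this result is the lower bound, which is void when $\sigma_0\ge1$. In $L_2$ this is remedied by an inequality of Chen, Dafnis and Paouris.

\begin{Theorem}[{\cite[Theorem 1]{cdp}}]\label{ThCDP}
For measurable $F_\alpha\ge0$,
$$
\prod_{\alpha}\big(\E F_\alpha(\bar Y_\alpha)^\lambda\big)^{1/\lambda}\le
\E\prod_\alpha F_\alpha(\bar Y_\alpha)\le
\prod_{\alpha}\big(\E F_\alpha(\bar Y_\alpha)^\Lambda\big)^{1/\Lambda},
$$
where the left inequality assumes $\lambda>0$.
\end{Theorem}

Taking $F_\alpha=e^{s\varphi_\alpha}$ with bounded $\varphi_\alpha$, letting $s\to0$ and approximating, one gets for centered square integrable summands
\begin{equation}\label{L2}
\lambda\|S'\|_2^2\le\|S\|_2^2\le\Lambda\|S'\|_2^2 .
\end{equation}
Linear functions attain both constants. (For $d_\alpha=1$ see also \cite{gm1} and \cite{gz}.) So the second moment is understood. We treat all moments $p\ge1$, and the tails.

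\begin{Theorem}\label{ThMain}
Let $2\le p<\infty$ and $\kappa:=\lambda+\sqrt{\lambda\log p/p}$. For centered $\varphi_\alpha(\bar Y_\alpha)\in L_p$,
\begin{equation}\label{main}
c\,\kappa\,\|S'\|_p\le\|S\|_p\le C\Lambda^{1-1/p}\|S'\|_p .
\end{equation}
Both factors are of optimal order. Namely, for each $p\ge2$ and $\lambda\in(0,1]$ there is an example with $0<\|S\|_p\le C\kappa\|S'\|_p$, and for each $p\ge2$ and integer $\Lambda\ge1$ there is one with $\|S\|_p\ge c\Lambda^{1-1/p}\|S'\|_p>0$.
\end{Theorem}

\begin{Theorem}\label{ThSmall}
Let $1\le p\le2$. For centered $\varphi_\alpha(\bar Y_\alpha)\in L_p$,
\begin{equation}\label{small}
c\,\lambda^{1/2}\Lambda^{1/2-1/p}\|S'\|_p\le\|S\|_p\le C\Lambda^{1/2}\|S'\|_p .
\end{equation}
None of the three exponents can be improved while the others are kept. For $p<2$ and any fixed $\lambda\in(0,1)$ the ratio $\|S\|_p/\|S'\|_p$ can be arbitrarily small.
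\end{Theorem}

\begin{Theorem}\label{ThTail}
Let $\lambda>0$. For arbitrary measurable $\varphi_\alpha$ and all $t>0$,
\begin{equation}\label{tail}
\Prob\big(|S'|>Ct/\lambda\big)\le \frac{C\Lambda^2}{\lambda}\,\Prob\big(|S|>t\big).
\end{equation}
The order $1/\lambda$ of the dilation cannot be lowered, even if $C\Lambda^2/\lambda$ is replaced by an arbitrary function of $\lambda$ and $\Lambda$.
\end{Theorem}

The lower estimates for $S$ are the main point. The upper ones follow from Theorem~\ref{ThCDP} and facts about independent sums, and are included for completeness. For $p=2$ we recover (\ref{L2}) up to absolute factors. We do not claim that the factor $\Lambda^2/\lambda$ in (\ref{tail}) is optimal.

The left side of (\ref{main}) involves neither $N$, nor the $d_\alpha$, nor $\Lambda$, and it gives $\|S\|_p\ge c\lambda\|S'\|_p$ for all $p\ge2$ at once. It therefore applies, uniformly in $N$, to every stationary normal sequence whose spectral density is bounded away from zero, including long range dependent ones. The norm $\|S'\|_p$ itself is known up to absolute factors from Lata\l a's formula~\cite{lat}.

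The closest earlier approach to $p\ne2$ known to us is that of Bryc and Smole\'nski~\cite{bs}, who obtain moment inequalities when the maximal correlation between disjoint groups of summands is less than one. In our setting it leads to constants depending on $p$ and on $\Lambda/\lambda$. Upper moment bounds under row sum conditions on the correlations are given in \cite{bsu} and \cite{mz}. For non-negative summands there are lower decoupling bounds under arbitrary dependence (see \cite{pya}); the difficulty here is cancellation. The left inequality of Theorem~\ref{ThCDP} does not directly overcome it, since the Laplace transform of $S$ may be carried by events too rare to affect $\|S\|_p$.

\section{Proof of Theorem \ref{ThMain}}

We split off from each $\bar Y_\alpha$ an independent noise of variance about $\lambda$. This reduces the lower bound to estimates for each $\varphi_\alpha$ separately, which we derive from two theorems of Borell.

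Write $\xi_\alpha=\varphi_\alpha(\bar Y_\alpha)$, $\xi'_\alpha=\varphi_\alpha(\bar Y'_\alpha)$, and let $a_\alpha$ be a median of $\xi_\alpha$. Below $\eps_\alpha$ are random signs, $g,g',g_\alpha$ are standard normal variables, and $\bar Y''_\alpha$ are copies of $\bar Y'_\alpha$; these are independent of each other and of everything else. Put $[x]_b:=\max(-b,\min(x,b))$.

We use the following classical facts (see \cite[Theorem 4.4, Lemma 6.3, Proposition 6.8]{lt}). For $p\ge2$ and real numbers $|y_\alpha|\le|x_\alpha|$,
\begin{equation}\label{contr}
\begin{gathered}
\sum|y_\alpha|^p\le\E\Big|\sum\eps_\alpha y_\alpha\Big|^p\le\E\Big|\sum\eps_\alpha x_\alpha\Big|^p,\\
\Prob\Big(\Big|\sum\eps_\alpha y_\alpha\Big|>t\Big)\le2\Prob\Big(\Big|\sum\eps_\alpha x_\alpha\Big|>t\Big).
\end{gathered}
\end{equation}
For independent $X_\alpha$ we have the symmetrization inequality $\|\sum(X_\alpha-\E X_\alpha)\|_p\le2\|\sum\eps_\alpha X_\alpha\|_p$, and also $\|\sum\eps_\alpha X_\alpha\|_p\le2\|\sum X_\alpha\|_p$ if they are centered. If they are symmetric, Hoffmann-J\o rgensen's inequality gives, for $V=\sum X_\alpha$,
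\begin{equation}\label{HJ}
\Prob(|V|>u)\le e^{-4p}\quad\Longrightarrow\quad
\|V\|_p\le C\big(u+\|\max_\alpha|X_\alpha|\|_p\big).
\end{equation}
We also note the elementary inequalities
\begin{equation}\label{elem}
e^x\le8(\cosh x-1)\quad(x\ge\log2),\qquad
|x|^p\le2p^p(\cosh x-1)\quad(p\ge2).
\end{equation}

The first lemma is an application of Cram\'er's change of measure, in the spirit of \cite{lat} and \cite{kn}.

\begin{Lemma}\label{LemTilt}
Let $p\ge2$ and let $Z_\alpha$ be independent and symmetric with $|Z_\alpha|\le1$. Put $V=\sum Z_\alpha$ and $\cL=\sum\log\E\cosh(pZ_\alpha)$. Then

{\rm(a)} $\cL\ge13p$ implies $\Prob(V\ge6)\ge\frac14e^{-20p}$;

{\rm(b)} $\cL\le13p\,(1+e^{20p}\,\E|V|^p)$.
\end{Lemma}

\begin{proof}
Let $\ell_\alpha(s)=\log\E e^{sZ_\alpha}$ and $\mu_\alpha=\ell'_\alpha(p)\in[0,1]$. By convexity $\cL\le p\sum\mu_\alpha$. Since $z\coth(pz)\le z+1/p\le3/2$ for $0<z\le1$,
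$$
\ell''_\alpha(p)\le\frac{\E Z_\alpha^2\cosh(pZ_\alpha)}{\E\cosh(pZ_\alpha)}\le\frac32\mu_\alpha .
$$
Let $k=\lfloor\cL/(13p)\rfloor$. We can pick successively $k$ disjoint index sets $I$ with $\mu_I:=\sum_{\alpha\in I}\mu_\alpha\in[12,13]$. Put $V_I=\sum_{\alpha\in I}Z_\alpha$. Under the measure with density $e^{pV_I}/\E e^{pV_I}$ this variable has mean $\mu_I$ and variance at most $3\mu_I/2$. By Chebyshev's inequality it lies in $[\mu_I/2,3\mu_I/2]\subset[6,20]$ with probability at least $1/2$. As $\E e^{pV_I}\ge1$, we get $\Prob(V_I\ge6)\ge\frac12e^{-20p}$. Now (a) follows because $V-V_I$ is symmetric and independent of $V_I$. By (\ref{contr}), $\E|V|^p\ge\sum_I\E|V_I|^p\ge ke^{-20p}$, which gives (b).
\end{proof}

For the lower bounds we may assume $\lambda>0$. Let $m\ge2$ be the least integer for which $\tau:=1-\cos\frac{\pi}{2m}\le\lambda$. Then
$$
\lambda/8\le m^{-2}\le\tau\le2m^{-2}\le1/2 .
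$$
Let $W=(W_\alpha)$ be a centered normal vector with covariance $R-\tau I$, and let $G_\alpha,\tilde G_\alpha\in\mathbb{R}^{d_\alpha}$ be standard normal vectors, independent of each other and of $W$. We may assume that $\bar Y_\alpha=W_\alpha+\sqrt\tau\,G_\alpha$, and we put $\tilde Y_\alpha=W_\alpha+\sqrt\tau\,\tilde G_\alpha$. For a family $\psi=(\psi_\alpha)$ of functions set
$$
\Delta\psi_\alpha:=\psi_\alpha(\bar Y_\alpha)-\psi_\alpha(\tilde Y_\alpha),\qquad
\cL(\psi):=\sum_\alpha\log\E\big[\cosh\big(p[\Delta\psi_\alpha]_1\big)\,\big|\,W\big].
$$
Given $W$, the variables $\Delta\psi_\alpha$ are independent and symmetric. So we may insert random signs and apply (\ref{contr}) to them.

Consider the vectors $\bar Y'_\alpha\cos\frac{j\pi}{2m}+\bar Y''_\alpha\sin\frac{j\pi}{2m}$, $j=0,\dots,m$. Any two consecutive ones are distributed as $(\bar Y_\alpha,\tilde Y_\alpha)$. Telescoping gives, for convex $\chi\ge0$ and $t>0$,
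\begin{equation}\label{chain}
\begin{gathered}
\E\chi\Big(\frac{\psi_\alpha(\bar Y'_\alpha)-\psi_\alpha(\bar Y''_\alpha)}m\Big)\le\E\chi(\Delta\psi_\alpha),\\
\Prob\big(|\psi_\alpha(\bar Y'_\alpha)-\psi_\alpha(\bar Y''_\alpha)|>mt\big)\le m\Prob(|\Delta\psi_\alpha|>t).
\end{gathered}
\end{equation}
This is the Maurey--Pisier rotation argument in the discrete form used in \cite{ko}.

Borell's reverse hypercontractive inequality \cite{bor1}, with exponents $\tau$ and $0$, states that for bounded measurable $F$
\begin{equation}\label{rev}
\E\log\E\big[e^{F(\bar Y_\alpha)}\,\big|\,W\big]\ge\frac1\tau\log\E e^{\tau F(\bar Y_\alpha)} .
\end{equation}
Put $\tilde g=(1-\tau)g+\sqrt{2\tau-\tau^2}\,g'$. Borell's noise stability theorem (\cite{bor2}, see also \cite{mn}) states that if $\Prob(\bar Y_\alpha\in A_i)=\Prob(g>x_i)$, $i=1,2$, then
\begin{equation}\label{stab}
\Prob(\bar Y_\alpha\in A_1,\ \tilde Y_\alpha\in A_2)\le\Prob(g>x_1,\ \tilde g>x_2).
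\end{equation}

The next lemma is the main step.

\begin{Lemma}\label{LemKey}
Let $p\ge2$. Suppose that $\psi_\alpha\ge0$, $\Prob(\psi_\alpha(\bar Y_\alpha)=0)\ge1/2$, and
\begin{equation}\label{hyp}
\E\cL(\psi)\le26p,\qquad
\sum_\alpha\E|\Delta\psi_\alpha|\one_{\{|\Delta\psi_\alpha|>1\}}\le1 .
\end{equation}
Then there are functions $h_\alpha,B_\alpha\ge0$ on $\mathbb{R}$ such that $h_\alpha(g)+B_\alpha(g)$ is distributed as $\psi_\alpha(\bar Y_\alpha)$ and
\begin{align}
\Big\|\sum\eps_\alpha h_\alpha(g_\alpha)\Big\|_p&\le C/\kappa,\label{key1}\\
\E B_\alpha(g)^r&\le(2m)^re^{2p}\,\E|\Delta\psi_\alpha|^p,\qquad 2\le r\le p,\label{key2}\\
\Prob(B_\alpha(g)>0)&\le4me^{2p}\,\E(\Delta\psi_\alpha-1/2)_+ .\label{key3}
\end{align}
\end{Lemma}

\begin{proof}
We omit the index $\alpha$ where possible. Let $f$ be the non-decreasing left-continuous function for which $f(g)$ is distributed as $\psi(\bar Y)$. It vanishes on $(-\infty,0]$. Put
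$$
\delta:=\sqrt{\tau p},\qquad J(x):=f(x)-f(x-\delta),
$$
so that $f(x)=\sum_{j\ge0}J(x-j\delta)$. Let $h(x)$ be the sum of those terms of this series which are at most $1$, and $B(x)$ the sum of the others.

{\it Estimates for $B$.} Let $s\ge0$. By (\ref{stab}),
\begin{align*}
\E(\Delta\psi-s)_+&=\int\Prob\big(\psi(\bar Y)>u+s,\ \psi(\tilde Y)\le u\big)\,du\\
&\ge\int\Prob\big(f(g)>u+s,\ f(\tilde g)\le u\big)\,du=\E(f(g)-f(\tilde g)-s)_+ .
\end{align*}
If $g\ge0$ and $g'\le-\sqrt p$, then $\tilde g\le g-\delta$. Also $J(g)=0$ for $g<0$, and $\Prob(g'\le-\sqrt p)\ge e^{-2p}$. Hence
$$
\E(J(g)-s)_+\le e^{2p}\,\E(\Delta\psi-s)_+ .
$$
Put $D=J\one_{\{J>1\}}$. Integrating the last inequality against $s^{p-2}ds$, or taking $s=1/2$, we get for $2\le r\le p$
$$
\E D(g)^r\le\E J(g)^p\le e^{2p}\E|\Delta\psi|^p,\qquad
\Prob(D(g)>0)\le2e^{2p}\E(\Delta\psi-1/2)_+ .
$$
If $F\ge0$ vanishes on $(-\infty,0]$ and $s\ge0$, then
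$$
\E F(g-s)=\E F(g)e^{-sg-s^2/2}\le e^{-s^2/2}\E F(g).
$$
Moreover, for $1\le r\le p$,
$$
\sum_{j\ge0}e^{-j^2\delta^2/(2r)}\le1+\sqrt{\pi r/2}\,/\delta\le2m .
$$
Since $B(x)=\sum_{j\ge0}D(x-j\delta)$, Minkowski's inequality gives (\ref{key2}) and the union bound gives (\ref{key3}).

{\it Estimate for $h$.} Fix $b>0$ and put $\eta=\min(f(g),b)$, $q=\Prob(f(g)>b)$. On $\{f(g)\le b\}$ we have $h(g)\le\eta$. If $q>0$, let $x_0\ge0$ be the largest point with $f(x_0)\le b$. For $x>x_0$ and $k=\lceil(x-x_0)/\delta\rceil$,
$$
h(x)\le k+f(x-k\delta)\le b+1+(x-x_0)/\delta .
$$
Given $g>x_0$, the variable $g-x_0$ has density proportional to $e^{-x_0y-y^2/2}$, $y>0$, so it is stochastically smaller than $|g|$. Therefore, for every $t>0$,
\begin{equation}\label{coshh}
\E\cosh(th(g))\le\E\cosh(t\eta)+2q\exp\Big(t(b+1)+\frac{t^2}{2\delta^2}\Big).
\end{equation}
We shall choose $b$ and $t$ so that
\begin{equation}\label{goal}
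\sum_\alpha\log\E\cosh(th_\alpha(g))\le Cp .
\end{equation}

{\it Case 1: $\delta^2\le\log p$.} Take $b=1/\delta$ and $t=\delta\sqrt{\log p}/10$. The argument of the exponential in (\ref{coshh}) is then at most $\frac12\log p$. Further, $q\le\E(\delta\eta)^2$ and
$\cosh(t\eta)-1\le(\eta/b)^2(\cosh(tb)-1)\le\sqrt p\,(\delta\eta)^2$. So
$$
\log\E\cosh(th(g))\le3\sqrt p\ \E(\delta\eta)^2 .
$$
The function $\chi=\log\cosh$ is convex and $1$-Lipschitz, and $\chi(x)\ge x^2/3$ on $[0,1]$. By Jensen's inequality and (\ref{hyp}),
$$
\sum_\alpha\E\chi(p\Delta\psi_\alpha)\le\E\cL(\psi)+p\le27p .
$$
On the other hand, $\psi(\bar Y'')=0$ with probability at least $1/2$, and $p/m\ge\delta\sqrt{p/2}$. So (\ref{chain}) and convexity give
$$
\E\chi(p\Delta\psi)\ge\tfrac12\E\chi\big(\sqrt{p/2}\,\delta\eta\big)
\ge\tfrac12\sqrt{p/2}\ \E\chi(\delta\eta)\ge\tfrac16\sqrt{p/2}\ \E(\delta\eta)^2 .
$$
Thus $\sum_\alpha\E(\delta\eta_\alpha)^2\le C\sqrt p$, and (\ref{goal}) follows.

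{\it Case 2: $\delta^2>\log p$.} Take $b=1$ and $t=\delta^2/3$, and put $v=\E\cosh(\delta^2\eta)-1$. The argument of the exponential in (\ref{coshh}) is at most $\delta^2$. By (\ref{elem}), $qe^{\delta^2}\le8q(\cosh\delta^2-1)\le8v$. Hence
$$
\log\E\cosh(th(g))\le\log(1+17v)\le17\log(1+v).
$$
The function $\zeta=\min(\psi,1)$ satisfies $|\Delta\zeta|\le|[\Delta\psi]_1|$ and
$$
\E[\cosh(p\Delta\zeta)\,|\,W]=\E[e^{p\zeta(\bar Y)}\,|\,W]\ \E[e^{-p\zeta(\bar Y)}\,|\,W].
$$
Apply (\ref{rev}) to both factors. With $\eta'_\alpha$ an independent copy of $\eta_\alpha$, we obtain
$$
\tau\,\E\cL(\psi)\ge\sum_\alpha\log\E\cosh\big(\delta^2(\eta_\alpha-\eta'_\alpha)\big)\ge\sum_\alpha\log(1+v_\alpha).
$$
The last step holds because each of the disjoint events $\{\eta_\alpha>0=\eta'_\alpha\}$ and $\{\eta'_\alpha>0=\eta_\alpha\}$ contributes at least $v_\alpha/2$ to the expectation of $\cosh-1$. By (\ref{hyp}) we again have (\ref{goal}).

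In both cases $t/p\ge\frac1{10}\max\big(\tau,\sqrt{\tau\log p/p}\big)\ge c\kappa$. By (\ref{goal}), the sum $V=\sum\eps_\alpha h_\alpha(g_\alpha)$ satisfies $\E\cosh(tV)\le e^{Cp}$. Now (\ref{elem}) yields $\|V\|_p\le Cp/t$, which proves (\ref{key1}).
\end{proof}

{\it The lower bound in (\ref{main}).} If $S=0$, then $S'=0$ by (\ref{L2}). Otherwise normalize so that $\|S\|_p=e^{-20}/2$. Then $\|\sum\Delta\varphi_\alpha\|_p\le e^{-20}$, and by (\ref{contr})
$$
\sum\E|\Delta\varphi_\alpha|^p\le e^{-20p},\qquad
\E\Big|\sum[\Delta\varphi_\alpha]_1\Big|^p\le e^{-20p}.
$$
Applying Lemma~\ref{LemTilt}(b) conditionally on $W$ and taking expectations, we get $\E\cL(\varphi)\le26p$. This step needs no information on the dependence between the $W_\alpha$, which is why $\Lambda$ does not appear.

Let $\psi$ be either of the two families $(\varphi_\alpha-a_\alpha)_+$ and $(a_\alpha-\varphi_\alpha)_+$. Since $|\Delta\psi_\alpha|\le|\Delta\varphi_\alpha|$, Lemma~\ref{LemKey} applies. Put $V=\sum\eps_\alpha B_\alpha(g_\alpha)$. From (\ref{key2}) with $r=2$ and $r=p$,
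$$
\Prob(|V|>2m)\le\frac{\E V^2}{4m^2}\le e^{-18p},\qquad
\|\max_\alpha B_\alpha(g_\alpha)\|_p\le2m .
$$
By (\ref{HJ}), $\|V\|_p\le Cm\le C/\kappa$, because $\kappa\le2\sqrt\lambda$. Together with (\ref{key1}) this gives $\|\sum\eps_\alpha\psi_\alpha(\bar Y'_\alpha)\|_p\le C/\kappa$. Combining the two families, we conclude that
$$
\|S'\|_p\le2\Big\|\sum\eps_\alpha(\xi'_\alpha-a_\alpha)\Big\|_p\le C/\kappa .
$$

{\it The upper bound in (\ref{main}).} Here $\lambda=0$ is allowed. Normalize so that $\|S'\|_p=e^{-22}$. Then $\|\sum\eps_\alpha\xi'_\alpha\|_p\le2e^{-22}$, and so $\sum\E|2\xi_\alpha|^p\le e^{-20p}$. Put
$$
u_\alpha=\xi_\alpha\one_{\{|\xi_\alpha|\le1/2\}},\qquad
X_\alpha=|\xi_\alpha-u_\alpha|,\qquad U=\sum(u_\alpha-\E u_\alpha).
$$
Then $\|S\|_p\le\|U\|_p+2\|\sum X_\alpha\|_p$.

Let $Z_\alpha$ be independent variables, each the difference of two independent copies of $u_\alpha$. By (\ref{contr}), $\|\sum Z_\alpha\|_p\le4e^{-22}\le e^{-20}$. Jensen's inequality and Lemma~\ref{LemTilt}(b) give $\sum\log\E e^{\pm p(u_\alpha-\E u_\alpha)}\le26p$. By Theorem~\ref{ThCDP},
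$$
\E\cosh(pU/\Lambda)-1\le e^{26p/\Lambda}-1\le e^{26p}/\Lambda ,
$$
and (\ref{elem}) yields $\|U\|_p\le C\Lambda^{1-1/p}$.

Next let $\nu_t=\#\{\alpha:X_\alpha>t\}$ for $t>0$. Since $\E\nu_t\le e^{-20p}$, Theorem~\ref{ThCDP} gives
$$
\E e^{2p\nu_t/\Lambda}-1\le\exp(e^{2p}\E\nu_t/\Lambda)-1\le2e^{2p}\E\nu_t/\Lambda .
$$
Define $A\ge0$ by $A^p=\int_0^\infty pt^{p-1}(e^{2p\nu_t/\Lambda}-1)\,dt$. Then $\E A^p\le2e^{2p}\Lambda^{-1}\sum\E X_\alpha^p\le1/\Lambda$. As $e^{2px}-1\ge\max(x,x^{2p})$ for $x\ge0$, the $k$-th largest of the $X_\alpha$ is at most $A\min\big((k/\Lambda)^{-1/p},(k/\Lambda)^{-2}\big)$. Comparing the sum over $k$ with an integral, we get $\sum X_\alpha\le3\Lambda A$. Hence $\|\sum X_\alpha\|_p\le3\Lambda^{1-1/p}$, and (\ref{main}) is proved.

{\it Optimality.} For the upper bound take $N=\Lambda$, all $\bar Y_\alpha$ equal to $g$, and $\varphi_\alpha(y)=\operatorname{sign}(y)\one_{\{|y|>u\}}$. Then $\|S\|_p/\|S'\|_p\to\Lambda^{1-1/p}$ as $u\to\infty$.

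For the lower bound put
$$
u=\sqrt{\lambda p},\qquad v=\sqrt{\lambda p+\log p},\qquad n=\lceil p/v^2\rceil+1 .
$$
Then $p\le nv^2\le5p$ and $2\le n\le\min(3p,\,2+1/\lambda)$. Let $N=2n$ and $\bar Y_\alpha=\sqrt{1-\lambda}\,G_0+\sqrt\lambda\,G_\alpha$, where $G_0,\dots,G_N$ are independent standard normal vectors in $\mathbb{R}^n$. The smallest eigenvalue of $R$ is $\lambda$. For $i=1,\dots,n$ put
$$
\phi_i(y)=\big(y_i-\max_{j\ne i}y_j-u\big)_+,\qquad
\varphi_i=-\varphi_{n+i}=\phi_i-\E\phi_i(G_0),
$$
so that $S=\sum_{i\le n}\big(\phi_i(\bar Y_i)-\phi_i(\bar Y_{n+i})\big)$.

Condition on $G_0$ and let $k$ be the index of its largest coordinate. The function $\phi_k$ is $2$-Lipschitz, so by Gaussian concentration the $k$-th difference has conditional $L_p$ norm at most $Cu$. For $i\ne k$ and $\alpha\in\{i,n+i\}$,
$$
\phi_i(\bar Y_\alpha)\le\big(\sqrt\lambda(G_{\alpha,i}-G_{\alpha,k})-u\big)_+\le\frac\lambda u(G_{\alpha,i}-G_{\alpha,k})^2 .
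$$
The sum of these bounds is $2\lambda/u$ times a chi-square variable with $2n-2\le6p$ degrees of freedom, so its $L_p$ norm is at most $C\lambda p/u=Cu$. Thus $\|S\|_p\le Cu$.

On the other hand, $\Prob(\phi_i(G_0)=0)\ge1/2$, and since $v\ge u$ and $v^2\ge\log p$,
$$
\Prob(\phi_i(G_0)\ge v)\ge\Prob(g\ge5v)\big(1-ne^{-9v^2/2}\big)\ge e^{-Cv^2}.
$$
By independence $\Prob(S'\ge nv)\ge2^{-n}e^{-Cnv^2}\ge e^{-Cp}$. So $\|S'\|_p\ge cnv\ge cp/v$, and
$$
\frac{\|S\|_p}{\|S'\|_p}\le\frac{Cuv}p=C\sqrt{\lambda^2+\frac{\lambda\log p}{p}}\le C\kappa .\qquad\Box
$$

\section{Proof of Theorem \ref{ThSmall}}

We keep the notation $m,\tau,W,\Delta$ of Section~2. The vectors $(W_\alpha/\sqrt{1-\tau},G_\alpha,\tilde G_\alpha)$ are standard normal, and their joint covariance matrix has norm at most $2\Lambda$. Let $U=\sum U_\alpha$, where $U_\alpha$ is a function of the $\alpha$-th of these vectors with values in $[0,u]$. By (\ref{L2}),
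\begin{equation}\label{second}
\E U^2\le(\E U)^2+2\Lambda u\,\E U .
\end{equation}

The function $M(x)=(1+x^2)^{p/2}-1$ is convex, and
$$
\tfrac13\min(x^2,|x|^p)\le M(x)\le\min(x^2,|x|^p).
$$
Put $K=\inf\{k>0:\sum\E M(\xi_\alpha/k)\le1\}$. It is enough to prove
\begin{equation}\label{orl}
c\lambda^{1/2}\Lambda^{1/2-1/p}K\le\|S\|_p\le C\Lambda^{1/2}K,
\end{equation}
since the case $R=I$ then gives $cK\le\|S'\|_p\le CK$.

For the upper bound let $K=1$. Write $\xi_\alpha=u_\alpha+w_\alpha$ with $u_\alpha=\xi_\alpha\one_{\{|\xi_\alpha|\le1\}}$. Then $\sum\E u_\alpha^2\le3$ and $\sum\E|w_\alpha|^p\le3$. The inequality
$$
\Big\|\sum\big(F_\alpha(\bar Y_\alpha)-\E F_\alpha(\bar Y_\alpha)\big)\Big\|_r\le2\sqrt\Lambda\,\Big(\sum\E|F_\alpha(\bar Y_\alpha)|^r\Big)^{1/r}
$$
is trivial for $r=1$ and follows from (\ref{L2}) for $r=2$. By the Riesz--Thorin theorem it holds for $r=p$. It remains to apply it to $u_\alpha$ with $r=2$ and to $w_\alpha$ with $r=p$.

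For the lower bound we may assume $\lambda>0$ and $K>0$. Let $Q=(\sum|\Delta\varphi_\alpha|^2)^{1/2}$. By Khinchine's inequality $\|Q\|_p\le C\|S\|_p$. Normalize so that $\E Q^p=1/9$, and put $U=\sum\min(|\Delta\varphi_\alpha|^2,1/\Lambda)\le Q^2$. If $\E U>2$, then (\ref{second}) and the Paley--Zygmund inequality would give $\Prob(Q\ge1)\ge1/8$, which is impossible. So $\E U\le2$.

Let $\nu_t=\#\{\alpha:|\Delta\varphi_\alpha|>t\}$ and $n=\lceil8\Lambda\rceil$. For $t\ge\Lambda^{-1/2}$ we have $\E\nu_t\le\Lambda\E U\le2\Lambda$, so $\E\nu_t^2\le4\Lambda\E\nu_t$ by (\ref{second}). Hence $\E\nu_t\one_{\{\nu_t>n\}}\le\frac12\E\nu_t$, and therefore $\E\nu_t\le2\E\min(\nu_t,n)$. The integral $\int_0^\infty pt^{p-1}\min(\nu_t,n)\,dt$ is a sum of at most $n$ of the numbers $|\Delta\varphi_\alpha|^p$. By H\"older's inequality it is at most $n^{1-p/2}Q^p$. Consequently
$$
\sum\E M(\sqrt\Lambda\,\Delta\varphi_\alpha)\le\Lambda\E U+\Lambda^{p/2}\int_{\Lambda^{-1/2}}^\infty pt^{p-1}\E\nu_t\,dt\le C\Lambda .
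$$
By (\ref{chain}) and Jensen's inequality, $\sum\E M(\sqrt\Lambda\,\xi_\alpha/m)\le C\Lambda$. Since $M(sx)\le3s^pM(x)$ for $0\le s\le1$, we get $K\le Cm\Lambda^{1/p-1/2}$. This proves (\ref{orl}).

The factor $\Lambda^{1/2}$ is attained by linear functions. For the other assertions let $N$ be even, $\bar Y_\alpha=\sqrt{1-\lambda}\,g+\sqrt\lambda\,g_\alpha$, and $\varphi_\alpha=(-1)^\alpha(\phi-\E\phi(g))$. Here $\Lambda=N-(N-1)\lambda$. Define $u$ by $\Prob(g>u)=1/N$. With probability at least $1/e$ exactly one of the $\bar Y'_\alpha$ exceeds $u$.

First take $\phi(y)=(y-u)_+$. Given $g>u$, the excess $g-u$ is larger than $1/(u+1)$ with probability at least $c$. So $\|S'\|_p\ge c/\sqrt{\log N}$. As $\lambda\to0$ we have $\Lambda\to N$, and by dominated convergence $S/\sqrt\lambda\to\one_{\{g>u\}}\sum(-1)^\alpha g_\alpha$ in $L_p$. Thus, for each $N$ and all sufficiently small $\lambda$,
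$$
\|S\|_p\le C\lambda^{1/2}\Lambda^{1/2-1/p}\sqrt{\log\Lambda}\ \|S'\|_p .
$$
So neither exponent on the left of (\ref{small}) can be improved.

Next take $\phi=\one_{(u,\infty)}$, fix $\lambda\in(0,1)$ and $p<2$, and let $N\to\infty$. Then $\|S'\|_p\ge1/e$. Given $g$, the sum $S$ is centered with variance at most $H_N:=N\Prob(\bar Y_1>u\,|\,g)$. We have $\E H_N=1$, and $H_N\to0$ pointwise because the conditional variance $\lambda$ of $\bar Y_1$ is less than $1$. By uniform integrability $\E|S|^p\le\E H_N^{p/2}\to0$. $\Box$

\section{Proof of Theorem \ref{ThTail}}

By scaling take $t=1/4$. Let $\theta>0$ be any number with $\theta\ge\Prob(|S|>1/4)$, and define $p$ by
$$
e^{-20p}=100\Lambda^2m^2\theta .
$$
Since $m^2\le8/\lambda$, it suffices to show that $\Prob(|S'|>C/\lambda)\le Ce^{-20p}$. This is trivial for $p<2$, so assume $p\ge2$. We verify the hypotheses of Lemma~\ref{LemKey} for truncations of the $\varphi_\alpha$.

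We have $\Prob(|\sum\Delta\varphi_\alpha|>1/2)\le2\theta$. Let $\nu=\#\{\alpha:|\Delta\varphi_\alpha|>1/2\}$. Apply (\ref{contr}), first keeping only the largest term and then truncating all terms. This gives
\begin{equation}\label{fourtheta}
\Prob(\nu>0)\le4\theta,\qquad
\Prob\Big(\Big|\sum[\Delta\varphi_\alpha]_1\Big|>1/2\Big)\le4\theta .
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{second}), $(\E\nu)^2\le4\theta\big((\E\nu)^2+2\Lambda\E\nu\big)$, whence $\E\nu\le16\Lambda\theta$. Since $a_\alpha$ is a median, (\ref{chain}) yields
\begin{equation}\label{jumps}
\sum\Prob(|\xi_\alpha-a_\alpha|>m)\le2m\,\E\nu\le32m\Lambda\theta .
\end{equation}

Next, $\E\cL(\varphi)\le26p$. Indeed, the $\alpha$-th term of $\cL(\varphi)$ is a function of $W_\alpha$ with values in $[0,p]$. If $\E\cL(\varphi)>26p$, then by (\ref{second}) and the Paley--Zygmund inequality
$$
\Prob(\cL(\varphi)\ge13p)\ge\frac1{4(1+\Lambda/13)}\ge\frac1{5\Lambda}.
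$$
Lemma~\ref{LemTilt}(a), applied given $W$, would then give $\Prob(\sum[\Delta\varphi_\alpha]_1\ge6)\ge e^{-20p}/(20\Lambda)>4\theta$, contrary to (\ref{fourtheta}).

Let $\psi$ be the family of positive parts, or the family of negative parts, of the functions $[\varphi_\alpha-a_\alpha]_m$. Then $|\Delta\psi_\alpha|\le\min(|\Delta\varphi_\alpha|,m)$, so
$$
\sum\E|\Delta\psi_\alpha|\one_{\{|\Delta\psi_\alpha|>1/2\}}\le m\E\nu\le16m\Lambda\theta\le1 .
$$
Thus Lemma~\ref{LemKey} applies, and (\ref{key3}) gives $\sum\Prob(B_\alpha(g)>0)\le64m^2\Lambda\theta e^{2p}\le e^{-18p}$. By (\ref{key1}), Markov's inequality and $\kappa\ge\lambda$, the sum $V=\sum\eps_\alpha\psi_\alpha(\bar Y'_\alpha)$ satisfies
$$
\Prob(|V|>C/\lambda)\le e^{-5p}+e^{-18p}\le e^{-4p}.
$$
Its terms are bounded by $m\le C/\lambda$, so $\|V\|_p\le C/\lambda$ by (\ref{HJ}).

Put $S_0=\sum(a_\alpha+[\xi_\alpha-a_\alpha]_m)$, define $S'_0$ in the same way from the $\xi'_\alpha$, and let $\mu=\E S_0=\E S'_0$. Symmetrization and (\ref{L2}) give
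$$
\|S'_0-\mu\|_p\le C/\lambda,\qquad\|S_0-\mu\|_2\le C\sqrt\Lambda/\lambda .
$$
It remains to bound $\mu$. By (\ref{jumps}) the event $F=\{|S_0|>1/4\}$ has probability at most $33m\Lambda\theta\le1/(2\Lambda)$. Hence
$$
(|\mu|-1/4)\Prob(F^c)\le|\E(S_0-\mu)\one_{F^c}|=|\E(S_0-\mu)\one_F|\le C/\lambda ,
$$
and $|\mu|\le C/\lambda$. By (\ref{jumps}) and Markov's inequality,
$$
\Prob(|S'|>C/\lambda)\le\Prob(S'\ne S'_0)+e^{-20p}\le2e^{-20p}.
$$
This proves (\ref{tail}).

Finally, suppose that $\Prob(|S'|>K(\lambda)t)\le A(\lambda,\Lambda)\Prob(|S|>t)$ always holds. Then $\|S'\|_p\le K(\lambda)A(\lambda,\Lambda)^{1/p}\|S\|_p$. Apply this to the last example of Section~2 with $\lambda$ fixed. There $N\le4+2/\lambda$, so $\Lambda=N-(N-1)\lambda$ takes finitely many values as $p$ varies. Letting $p\to\infty$ we get $K(\lambda)\ge c/\lambda$. $\Box$

\end{document}
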